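\documentclass[12pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm, mathtools}
\usepackage{lmodern}
\usepackage{indentfirst}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{The Weakest Constraint Qualification for the Maximum Principle with Mixed Constraints}
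\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many constraint qualifications are known to guarantee the maximum principle for optimal control problems with mixed state-control constraints. We give conditions that are both necessary and sufficient. Guignard's condition, which plays this role in nonlinear programming, is not enough, even for polynomial constraints whose control sets are Lipschitz in the state. It must be replaced by a new condition, called the sectional Guignard constraint qualification: for each fixed state direction, the section of the linearized cone is the closed convex hull of the section of the tangent cone. For autonomous analytic or semialgebraic constraints, we prove that the maximum principle holds for all dynamics, costs and endpoint conditions if and only if this condition and the pseudo-Lipschitz (bounded slope) property hold at every feasible point. For arbitrary autonomous $C^1$ constraints, it always holds with integrable multipliers if and only if the constraints have a local error bound in the control variable. For constraints that are only measurable in time, under pseudo-Lipschitz and derivability hypotheses, the new condition is necessary and sufficient along each individual process.
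\end{abstract}

\section{Introduction}\label{sec:intro}

Optimization problems whose constraints must hold at almost every instant go back to Bellman's bottleneck problems \cite{Bellman}. A constraint of this kind that links the control of a dynamical system to its state is called a mixed constraint. Capacity limits, differential-algebraic equations and complementarity systems all have this form. The basic necessary optimality condition is Pontryagin's maximum principle, with an absolutely continuous costate and a multiplier function attached to the constraint. It requires a constraint qualification. Without one, measures may enter the adjoint equation \cite{DO}.

The qualification has been weakened many times. Full rank conditions \cite{Hestenes} were followed by conditions of Mangasarian--Fromovitz type \cite{dPR,Dmitruk}, by weaker notions of regularity \cite{AKP} and by constant rank conditions \cite{AOPS}. Clarke and de Pinho \cite{CdP} unified much of the theory through the bounded slope condition, which makes the set of feasible controls a pseudo-Lipschitz function of the state. For autonomous constraints, Li and Ye \cite{LY1,LY2} obtained the multiplier rule under calmness together with a weak basic constraint qualification. All of these are sufficient conditions.

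In nonlinear programming the corresponding search has a definite end. Gould and Tolle \cite{GT} proved that the Karush--Kuhn--Tucker (KKT) conditions hold for every objective minimized at a given point if and only if Guignard's condition \cite{Guignard} holds there. There is a parallel theory for sequential optimality conditions. The cone-continuity property \cite{AMRS} is the weakest condition under which the asymptotic KKT conditions imply the exact ones. It was extended to Banach spaces in \cite{BKMW}, to continuous-time programming by Moreira, do Monte and de Oliveira \cite{MMO}, and to optimal control by Moreira and de Oliveira \cite{MO}. The last two conditions are stated through weak limits in $L^1$, and their minimality concerns asymptotic solutions rather than minimizers. The paper \cite{MMO}, which is our starting point, closes by asking how constraint qualifications in continuous time are related, and it points to optimal control. Behind this lies a question that, to our knowledge, has not been answered: \emph{for which mixed constraints is the maximum principle true?}

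In this paper we answer this question for smooth data. We introduce the sectional Guignard constraint qualification, which lies strictly between the conditions of Abadie and Guignard. Along a given process, and under pseudo-Lipschitz and derivability hypotheses, it implies the maximum principle, including the Weierstrass condition, and nothing weaker does (Theorems \ref{thm:suff} and \ref{thm:weakest}). For autonomous constraints we show that the pseudo-Lipschitz property is itself necessary. This gives a complete characterization for analytic or semialgebraic constraints (Theorem \ref{thm:meas}). If integrable multipliers are required, the characterization covers all autonomous $C^1$ constraints and is a local error bound in the control (Theorem \ref{thm:int}). In particular, the hypotheses of Li and Ye are necessary for integrable multipliers, and they are not necessary for measurable ones.

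The sufficiency proof follows the linearization method for differential inclusions of Polovinkin and Smirnov \cite{PS} and Frankowska \cite{Frankowska}; see \cite{Polovinkin} for unbounded inclusions. It also uses chattering \cite{Gamkrelidze} and continuous selections of decomposable maps \cite{BC,Fryszkowski}. The idea of testing a constraint against all objectives is due to Gould and Tolle, and it is used in continuous time in \cite{MMO}. The main new points here are the identification of the exact condition and the necessity theorems.

The paper is organized as follows. Section \ref{sec:prelim} contains the preliminaries. The new constraint qualification is studied in Section \ref{sec:newcq}. Section \ref{sec:criteria} gives the characterizations for autonomous constraints. The last section contains our conclusions.

\section{Preliminaries}\label{sec:prelim}

We consider the following optimal control problem:
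$$
\begin{array}{ll}
\mbox{minimize} & P(x,u) = \ell(x(0),x(1)) + \displaystyle\int_0^1 \phi(x(t),u(t),t) \dif t \\
\mbox{subject to} & \dot x(t) = f(x(t),u(t),t) ~ \mbox{a.e.} ~ t \in [0,1], \\
& h(x(t),u(t),t) = 0, ~ g(x(t),u(t),t) \leq 0 ~ \mbox{a.e.} ~ t \in [0,1], \\
& \psi(x(0),x(1)) \in C, \\
& (x,u) \in W^{1,1}([0,1];\R^n) \times L^\infty([0,1];\R^m),
\end{array}
\eqno{\text{(OCP)}}
$$
where $n \geq 1$, $C \subset \R^l$, and $h$ and $g$ take values in $\R^{m_h}$ and $\R^{m_g}$. We write $z=(x,u)$, $G=(h,g)$ and $x^\ee=(x(0),x(1))$. The Euclidean norm is $|\cdot|$, the closed unit ball is $\BB$, and $K^\circ$ is the polar of a cone $K$. The \emph{section} of a set $K \subset \R^n\times\R^m$ at $\xi \in \R^n$ is
$$
K[\xi] := \{ w \in \R^m : (\xi,w) \in K \}.
$$

The following basic assumptions are in force throughout the paper.
\begin{itemize}
\item[(H1)] $(\phi,f)$ is measurable in $t$ and continuously differentiable in $z$. For each bounded set $Z$ there is an integrable function $c$ such that
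$$|(\phi,f)(z,t)| + |\nabla_z(\phi,f)(z,t)| \leq c(t) ~ \forall\, z \in Z ~ \text{a.e.} ~ t \in [0,1].$$
The maps $\ell$ and $\psi$ are continuously differentiable, and $C$ is closed and convex.
\item[(H2)] $G$ is measurable in $t$ and continuously differentiable in $z$.
\end{itemize}

Let $S_t := \{ z : h(z,t)=0,~ g(z,t) \leq 0\}$. For $z \in S_t$ we define
\begin{align*}
\cT_t(z) &:= \{ d : z+s_kd_k \in S_t \text{ for some } s_k \downarrow 0,~ d_k \to d \},\\
\cL_t(z) &:= \{ d : \nabla_z h(z,t)d = 0,~ \nabla_z g_j(z,t)\cdot d \leq 0 \text{ whenever } g_j(z,t)=0 \},\\
\Lambda_t(z) &:= \{ \mu \in \R^{m_h}\times\R_+^{m_g} : \mu\cdot G(z,t)=0 \},\\
\cM_t(z) &:= \{ \nabla_z G(z,t)^\top \mu : \mu \in \Lambda_t(z) \}.
\end{align*}
The tangent cone $\cT_t(z)$ is contained in the linearized cone $\cL_t(z)$, and $\cL_t(z)^\circ=\cM_t(z)$ by Farkas' lemma. Hence $\cM_t(z)$ is contained in the regular normal cone $\widehat N_t(z):=\cT_t(z)^\circ$. Recall that $\zeta \in \widehat N_t(z)$ if and only if $\zeta\cdot(z'-z) \leq o(|z'-z|)$ for $z' \in S_t$. When $G$ does not depend on $t$, we call it \emph{autonomous} and omit the subscript.

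A pair $\bar z=(\bar x,\bar u) \in W^{1,1}\times L^\infty$ with $\bar z(t) \in S_t$ a.e.\ is an \emph{admissible pair}. It is a \emph{feasible process} if it satisfies all the constraints of (OCP). Along such a pair we write $\bar\cT_t$ and $\bar\cL_t$ for $\cT_t(\bar z(t))$ and $\cL_t(\bar z(t))$.

\begin{definition}
A feasible process $\bar z$ is a \emph{local minimizer of radius} $R \in (0,\infty]$ if there is $\varepsilon>0$ such that $P(\bar x,\bar u) \leq P(x,u)$ for all feasible processes with $\|x-\bar x\|_\infty<\varepsilon$ and $\|u-\bar u\|_\infty<R$. It is a \emph{weak local minimizer} if this holds for some $R>0$.
\end{definition}

\begin{definition}\label{def:extremal}
Let $H(z,p,\lambda,t) := p\cdot f(z,t)-\lambda\phi(z,t)$. A feasible process $\bar z$ is an \emph{extremal} if there exist $\lambda \geq 0$, $\nu \in N_C(\psi(\bar x^\ee))$, $p \in W^{1,1}([0,1];\R^n)$ and a measurable function $\mu$ such that $(\lambda,\nu) \neq 0$ and
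\begin{align}
& (p(0),-p(1)) = \lambda\nabla\ell(\bar x^\ee)+\nabla\psi(\bar x^\ee)^\top\nu, \label{MP1}\\
& (\dot p(t),0)+\nabla_z H(\bar z(t),p(t),\lambda,t) = \nabla_z G(\bar z(t),t)^\top\mu(t), \quad \mu(t) \in \Lambda_t(\bar z(t)) ~ \text{a.e.} \label{MP2}
\end{align}
The \emph{Weierstrass condition of radius} $R$ requires, in addition, that for almost every $t$,
\begin{equation}\label{MP3}
H(\bar x(t),v,p(t),\lambda,t) \leq H(\bar z(t),p(t),\lambda,t) \quad \forall\, v \in S_t[\bar x(t)] \text{ with } |v-\bar u(t)|<R.
\end{equation}
\end{definition}

\begin{remark}
In all the examples and test problems below, $\psi$ is the identity. If $\lambda=0$ and $p\equiv0$, then \eqref{MP1} gives $\nu=0$. We always show that a process is not an extremal by proving that $\lambda=0$ and $p\equiv0$. The necessity results therefore also hold with the usual nontriviality condition $(\lambda,p)\neq0$.
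\end{remark}

A closed set $S \subset \R^n\times\R^m$ is \emph{pseudo-Lipschitz} at $z_0=(x_0,u_0) \in S$, with constant $\kappa$, if $\dist(u,S[x']) \leq \kappa|x-x'|$ for all $(x,u) \in S$ near $z_0$ and all $x'$ near $x_0$. By the Mordukhovich criterion \cite[Theorem 9.40]{RW}, this property is equivalent to the \emph{bounded slope condition}: for some $\kappa$, all regular normals $(\alpha,\beta)$ to $S$ at points near $z_0$ satisfy $|\alpha| \leq \kappa|\beta|$. The set $S$ is \emph{derivable} at $z_0$ if $\dist(z_0+sd,S)=o(s)$ as $s\downarrow0$, for every tangent vector $d$ at $z_0$. Along an admissible pair we use the following versions of these properties.
\begin{itemize}
\item[(H3)$_R$] For each $\rho \in (0,R)$ there are $\delta,\kappa>0$ such that, for almost every $t$,
$$\dist(u,S_t[x']) \leq \kappa|x-x'|$$
whenever $(x,u) \in S_t$, $|u-\bar u(t)| \leq \rho$ and $x,x' \in \bar x(t)+\delta\BB$.
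\item[(H4)] There is a sequence $s_k\downarrow0$ such that, for almost every $t$ and every $d \in \bar\cT_t$, we have $\dist(\bar z(t)+s_kd,S_t)/s_k \to 0$.
\end{itemize}

\begin{remark}\label{rem:hyp}
If $G$ is autonomous and $S$ is pseudo-Lipschitz at each of its points, then by compactness (H3)$_\infty$ holds along every admissible pair.

Hypothesis (H4) asks for no uniform rate of convergence. It holds whenever $S_t$ is derivable at $\bar z(t)$ for almost every $t$, and this is automatic if $G(\cdot,t)$ is real analytic or semialgebraic. Indeed, if $d \in \cT_t(z)$, then $(0,d)$ lies in the closure of $\{(s,d') : s>0,~ z+sd' \in S_t\}$. The curve selection lemma gives a continuous curve in this set that tends to $(0,d)$, and along this curve $s$ takes every small positive value.
\end{remark}

The maps $t\mapsto S_t$, $\bar\cT_t$ and $\bar\cL_t$ are closed-valued and measurable. So are their sections along measurable functions, and the closed convex hulls of these sections. We use without further comment the standard results on measurable selections, nearest points and Castaing representations \cite[Chapter 14]{RW}.

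Recall that a set $\Gamma \subset L^1$ is \emph{decomposable} if $\mathbf 1_Eu+\mathbf 1_{[0,1]\setminus E}u' \in \Gamma$ for all $u,u' \in \Gamma$ and all measurable $E$. The next theorem is due to Bressan and Colombo \cite{BC}, and to Fryszkowski \cite{Fryszkowski} for compact domains.

\begin{theorem}\label{thm:BC}
A lower semicontinuous set-valued map from a separable metric space into $L^1([0,1];\R^m)$, with nonempty closed decomposable values, has a continuous selection.
\end{theorem}

We end this section with two elementary lemmas.

\begin{lemma}\label{lem:sections}
Let $S_t$ be pseudo-Lipschitz at $z=(x,u)$ with constant $\kappa$.
\begin{itemize}
\item[(a)] If $K=\cT_t(z)$ or $K=\cL_t(z)$, then $K[\xi] \subset K[\xi']+\kappa|\xi-\xi'|\BB$ for all $\xi,\xi'$. In particular, $K[\xi]$ contains a vector of norm at most $\kappa|\xi|$.
\item[(b)] If $s_k\downarrow0$ and $\dist(z+s_k(\xi,w),S_t)=o(s_k)$, then $\dist(u+s_kw,S_t[x+s_k\xi])=o(s_k)$.
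\end{itemize}
\end{lemma}
\begin{proof}
Let $z+s_k(\xi_k,w_k) \in S_t$ with $s_k\downarrow0$ and $(\xi_k,w_k)\to(\xi,w)$. For large $k$ there is $w_k'$ such that $z+s_k(\xi',w_k') \in S_t$ and $|w_k'-w_k| \leq \kappa|\xi_k-\xi'|$. The choice $\xi'=\xi$ proves (b). Passing to a cluster point of $\{w_k'\}$ proves the inclusion in (a) for the tangent cone, and the norm bound follows because $0 \in \cT_t(z)[0]$. Finally, let $w \in \cL_t(z)[\xi]$, and take $w' \in \cT_t(z)[\xi'-\xi]$ with $|w'| \leq \kappa|\xi-\xi'|$. Since $\cL_t(z)$ is a convex cone containing $\cT_t(z)$, we have $w+w' \in \cL_t(z)[\xi']$.
\end{proof}

\begin{lemma}\label{lem:omega}
Let $a:(0,\infty)\to[0,1]$ be nondecreasing, with $a(0+)=0$. There is a $C^1$ function $\omega$ on $\R^{n+m}$ such that $\omega(0)=0$, $\nabla\omega(0)=0$, $|\nabla\omega| \leq 2$, and $\omega(d) \geq |d|\,a(|d|)$ for $d \neq 0$.
\end{lemma}
\begin{proof}
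The function $\tilde a(r)=\int_2^3a(\tau r)\dif\tau$ is continuous and nondecreasing, $\tilde a(0+)=0$, and $a(2r) \leq \tilde a(r) \leq 1$. Take $\omega(d)=2\int_0^{|d|}\tilde a(r)\dif r$, and note that $\omega(d) \geq |d|\,\tilde a(|d|/2)$.
\end{proof}

\section{A new constraint qualification}\label{sec:newcq}

In this section we define the new condition, prove that it implies the maximum principle, and show that it is the weakest condition that does so.

Guignard's condition at $z=(x,u)$ is the equality $\cco\cT_t(z)=\cL_t(z)$. One may also impose Guignard's condition on the system $G(x,\cdot,t)$, with the state frozen. The following example shows that the two conditions together do not suffice.

\begin{example}\label{ex:guignard}
Let $n=2$ and $m=1$, and consider the constraints
$$
-u \leq 0, \qquad 3x_1x_2^2-u(u^2+|x|^2) \leq 0.
$$
The second function is strictly decreasing in $u$. Its root $V(x)$ is homogeneous of degree one and smooth away from the origin, hence Lipschitz. Thus $S[x]=[\max\{V(x),0\},\infty)$, and (H3)$_\infty$ and (H4) hold along every admissible pair.

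At $z\neq0$ both functions have negative $u$-derivative, so the Mangasarian--Fromovitz condition holds in $u$. At the origin, $\cT(0)=S$ and $\cL(0)=\R^2\times\R_+$. Since $S$ contains the two $x$-axes and the half-line $\{0\}\times\R_+$, both versions of Guignard's condition hold at every point of $S$.

Now minimize $\int_0^1(u(t)-x_1(t))\dif t$ subject to these constraints, $\dot x=0$ and $x_1(0)=x_2(0)$. Since $V(s,s)=s$, the zero process is a global minimizer. Conditions \eqref{MP1}--\eqref{MP2} give $\dot p=(-\lambda,0)$, $p(1)=0$ and $p_1(0)+p_2(0)=0$. Hence $\lambda=0$ and $p\equiv0$, and the minimizer is not an extremal.
\end{example}

Rapid switching averages control variations, but it does not average state variations. The convex hull should therefore be taken with the state direction held fixed.

\begin{definition}\label{def:sgcq}
The \emph{sectional Guignard constraint qualification} (SGCQ) holds at $z \in S_t$ if
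$$
\cco\big(\cT_t(z)[\xi]\big) = \cL_t(z)[\xi] \quad \forall\, \xi \in \R^n.
$$
It holds \emph{along} an admissible pair $\bar z$ if it holds at $\bar z(t) \in S_t$ for almost every $t$.
\end{definition}

Abadie's condition $\cT_t(z)=\cL_t(z)$ implies SGCQ, and SGCQ implies Guignard's condition. In Example \ref{ex:guignard}, SGCQ fails at the origin, because the two sections at $\xi=(1,1)$ are $[1,\infty)$ and $[0,\infty)$.

The next two lemmas prepare the proof of sufficiency. In both, $\bar z$ is a feasible process along which (H3)$_R$, (H4) and SGCQ hold, and $s=s_k$ runs through the sequence in (H4). Put $A(t)=\nabla_xf(\bar z(t),t)$ and $B(t)=\nabla_uf(\bar z(t),t)$. Let $\mathcal V$ be the set of measurable selections $v$ of $t\mapsto S_t[\bar x(t)]$ with $\|v-\bar u\|_\infty<R$. Let $\mathcal W$ be the convex cone generated by the functions
$$
\Delta_v(t) := f(\bar x(t),v(t),t)-\dot{\bar x}(t), \quad v \in \mathcal V.
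$$
For $b \in L^\infty([0,1];\R^n)$, let $\cY(b)$ be the set of all $y \in W^{1,1}$ for which there are $w \in L^\infty$ and $\Delta \in \mathcal W$ such that
\begin{equation}\label{eq:lin}
\dot y = Ay+Bw+\Delta, \qquad w(t) \in \bar\cL_t[y(t)+b(t)] ~ \text{a.e.}
\end{equation}
The graph of $\cY$ is a convex cone. We first show that each arc in $\cY(0)$ is tangent to the convexified dynamics.

\begin{lemma}\label{lem:relaxed}
Let $y \in \cY(0)$ correspond to $w$ and to $\Delta=\sum_ja_j\Delta_{v_j}$, where $a_j \geq 0$. Let $\rho \in (0,R)$ satisfy $\|v_j-\bar u\|_\infty<\rho$ for all $j$, and let $\varepsilon>0$. For all large $k$ there are finitely many measurable selections $u_i$ of $t\mapsto S_t[\bar x(t)+sy(t)]$ with $\|u_i-\bar u\|_\infty \leq \rho$, and measurable weights $\theta_i \geq 0$ with $\sum_i\theta_i=1$, such that
$$
\Big\| \sum_i\theta_if(\bar x+sy,u_i,\cdot)-\dot{\bar x}-s\dot y \Big\|_{L^1} \leq s\varepsilon.
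$$
\end{lemma}
\begin{proof}
Let $\kappa$ correspond to $\rho$ in (H3)$_R$. By Lemma \ref{lem:sections}(a), the map $t\mapsto\bar\cT_t[y(t)]$ has a bounded measurable selection $w_0$. Let $\{w^i\}_{i\geq1}$ be a Castaing representation of this map. Given $N$, for $1 \leq i \leq N$ put $w_i=w^i$ where $|w^i| \leq N$, and $w_i=w_0$ elsewhere. By SGCQ, the distance from $w(t)$ to $\mathrm{co}\{w_0(t),\dots,w_N(t)\}$ tends to zero a.e.\ as $N\to\infty$. This distance is at most $|w(t)-w_0(t)|$. By dominated convergence, we can fix $N$ and measurable weights $\vartheta_i \geq 0$, with sum one, such that
\begin{equation}\label{eq:weights}
\Big\| B\Big(w-\sum_i\vartheta_iw_i\Big) \Big\|_{L^1}<\varepsilon.
\end{equation}

Let $u_i^s(t)$ and $v_j^s(t)$ be measurable choices of points of $S_t[\bar x(t)+sy(t)]$ nearest to $\bar u(t)+sw_i(t)$ and to $v_j(t)$, respectively. For large $k$, (H3)$_R$ gives
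$$
|u_i^s-\bar u-sw_i| \leq s(|w_i|+\kappa|y|), \qquad |v_j^s-v_j| \leq s\kappa|y| \quad \text{a.e.}
$$
In particular, all these controls are eventually within $\rho$ of $\bar u$. By (H4) and Lemma \ref{lem:sections}(b), $(u_i^s-\bar u)/s\to w_i$ a.e. Hence (H1) and dominated convergence give
$$
\frac{f(\bar x+sy,u_i^s,\cdot)-\dot{\bar x}}{s}\to Ay+Bw_i, \qquad f(\bar x+sy,v_j^s,\cdot)-\dot{\bar x}\to\Delta_{v_j} \quad \text{in } L^1.
$$
Give $u_i^s$ the weight $(1-s\sum_ja_j)\vartheta_i$ and $v_j^s$ the weight $sa_j$. The conclusion follows from \eqref{eq:lin} and \eqref{eq:weights}.
\end{proof}

We now pass to true trajectories. The map $\Psi$ in the next lemma will be used to enforce the endpoint constraints.

\begin{lemma}\label{lem:fixed}
Let $D$ be a simplex in a Euclidean space, let $q\mapsto y_q$ be an affine map from $D$ into $\cY(0)$, and let $\eta \in (0,1)$. For all large $k$, and for every continuous map $\Psi:C([0,1];\R^n)\times D\to D$, there are $q \in D$ and an admissible pair $(x,u)$ such that
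$$
\dot x=f(x,u,\cdot) ~ \text{a.e.}, \quad q=\Psi(x,q), \quad \|x-\bar x-sy_q\|_\infty \leq s\eta, \quad \|u-\bar u\|_\infty<R.
$$
\end{lemma}
\begin{proof}
The arcs at the vertices of $D$ involve finitely many $v \in \mathcal V$, and these suffice to represent every $y_q$. Choose $0<\rho<\rho'<R$ such that $\|v-\bar u\|_\infty<\rho$ for all of them. Let $\delta,\kappa$ correspond to $\rho'$ in (H3)$_R$. Let $c$ correspond, in (H1), to a ball that contains $\bar z(t)+\delta\BB\times\rho'\BB$ for almost every $t$. Put
$$
K=(1+\kappa)\|c\|_{L^1}, \quad \varepsilon=\frac{\eta}{(3+2K)e^K}, \quad x_q=\bar x+sy_q, \quad \sigma=s\big(1+\max_{q\in D}\|y_q\|_\infty\big).
$$

\emph{Step 1: chattering.} Choose finitely many points $q_j \in D$ and a continuous partition of unity $\{\gamma_j\}$ on $D$ such that
$$
\gamma_j(q)>0 ~\Longrightarrow~ \|y_q-y_{q_j}\|_\infty+\|\dot y_q-\dot y_{q_j}\|_{L^1} \leq \varepsilon.
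$$
Take $k$ so large that $\sigma \leq \delta$, that $\rho+2\kappa(\sigma+s) \leq \rho'$, and that Lemma \ref{lem:relaxed} applies to each $y_{q_j}$. Denote the resulting controls and weights by $u_{ji}$ and $\theta_{ji}$, and put $f_{ji}=f(x_{q_j},u_{ji},\cdot)$.

Split $[0,1]$ into $N$ equal intervals. Split each such interval $I$ into consecutive pieces of lengths $\gamma_j(q)\int_I\theta_{ji}\dif t$, with the labels $(j,i)$ in a fixed order. Let $\chi_{ji}^q$ be the indicator function of the union of the pieces labelled $(j,i)$. The function $\chi_{ji}^q-\gamma_j(q)\theta_{ji}$ is bounded by one and has zero mean on each $I$. Therefore
$$
\int_0^t\big(\chi_{ji}^q-\gamma_j(q)\theta_{ji}\big)f_{ji}\dif\tau\to0 \quad \text{as } N\to\infty, \text{ uniformly in } (t,q).
$$
This is clear when $f_{ji}$ is continuous, and it follows in general by density in $L^1$. Fix $N$ so that the norms of these integrals have sum at most $s\varepsilon$. Put $u_q=\sum_{j,i}\chi_{ji}^qu_{ji}$ and $\hat x_q=\sum_{j,i}\chi_{ji}^qx_{q_j}$. Then $q\mapsto u_q$ is continuous into $L^1$, $\|u_q-\bar u\|_\infty \leq \rho$, and $(\hat x_q(t),u_q(t)) \in S_t$ a.e. Moreover,
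\begin{equation}\label{eq:chatter}
\|\hat x_q-x_q\|_\infty \leq s\varepsilon, \qquad \Big|\int_0^t\big(f(\hat x_q,u_q,\tau)-\dot x_q\big)\dif\tau\Big| \leq 3s\varepsilon \quad \forall\, t \in [0,1].
\end{equation}
The three errors come from the choice of $N$, from Lemma \ref{lem:relaxed} and from the partition of unity.

\emph{Step 2: a continuous choice of feasible controls.} Let $X$ be the closed ball of radius $\sigma$ about $\bar x$ in $C([0,1];\R^n)$. For $(x,q) \in X\times D$, let $\Gamma(x,q)$ be the set of measurable functions $u$ such that
\begin{equation}\label{eq:Gamma}
u(t) \in S_t[x(t)], \qquad |u(t)-u_q(t)|<\kappa\big(|x(t)-x_q(t)|+2s\varepsilon\big) \quad \text{a.e.}
\end{equation}
This set is decomposable, and its elements satisfy $\|u-\bar u\|_\infty \leq \rho'$. It is nonempty by \eqref{eq:chatter} and by (H3)$_R$, applied at $(\hat x_q(t),u_q(t))$.

The map $\Gamma$ is lower semicontinuous. Indeed, let $(x^i,q^i)\to(x,q)$ and $u \in \Gamma(x,q)$. Let $u^i(t)$ be a point of $S_t[x^i(t)]$ nearest to $u(t)$. Then $\|u^i-u\|_\infty\to0$ by (H3)$_R$, and $u_{q^i}\to u_q$ in measure. Since the inequality in \eqref{eq:Gamma} is strict, $u^i$ satisfies the corresponding inequality at $(x^i,q^i)$ outside a set whose measure tends to zero. On that set, replace $u^i$ by any element of $\Gamma(x^i,q^i)$. The resulting functions belong to $\Gamma(x^i,q^i)$ and, being uniformly bounded, converge to $u$ in $L^1$.

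By Theorem \ref{thm:BC}, the $L^1$-closure of $\Gamma$ has a continuous selection $U$. Each $U(x,q)$ satisfies \eqref{eq:Gamma} with a non-strict inequality.

\emph{Step 3: a fixed point.} Define
$$
\mathcal I(x,q)(t) := x_q(0)+\int_0^tf\big(x(\tau),U(x,q)(\tau),\tau\big)\dif\tau.
$$
By (H1), $\mathcal I$ is continuous from $X\times D$ into $C([0,1];\R^n)$ and has relatively compact range. By \eqref{eq:chatter} and \eqref{eq:Gamma},
\begin{equation}\label{eq:gronwall}
|\mathcal I(x,q)(t)-x_q(t)| \leq (3+2K)s\varepsilon+(1+\kappa)\int_0^tc\,|x-x_q|\dif\tau.
\end{equation}
Let $\Pi$ denote pointwise projection onto the balls $\bar x(t)+\sigma\BB$. By Schauder's theorem, the map $(\Pi\circ\mathcal I,\Psi)$ has a fixed point $(x,q) \in X\times D$. Since $x_q \in X$, we have $|x-x_q| \leq |\mathcal I(x,q)-x_q|$ pointwise. Thus \eqref{eq:gronwall} and Gronwall's lemma give $\|\mathcal I(x,q)-x_q\|_\infty \leq s\eta$. It follows that $\mathcal I(x,q) \in X$, so $x=\mathcal I(x,q)$. The pair $(x,U(x,q))$ has the required properties.
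\end{proof}

We can now prove that SGCQ is a constraint qualification for (OCP).

\begin{theorem}\label{thm:suff}
Let $\bar z$ be a local minimizer of radius $R$ for (OCP). Assume that (H3)$_R$, (H4) and SGCQ hold along $\bar z$. Then $\bar z$ is an extremal, with multipliers that also satisfy the Weierstrass condition of radius $R$.
\end{theorem}
\begin{proof}
We may assume that $\phi=0$. Otherwise, add a free state $x^0$ with $\dot x^0=\phi$ and replace the integral cost by $x^0(1)-x^0(0)$. This preserves the hypotheses, and the new costate component is the constant $-\lambda$.

\emph{Step 1: separation.} Put $\bar\psi=\psi(\bar x^\ee)$ and consider the convex set
$$
Q := \Big\{ \big(\nabla\ell(\bar x^\ee)\cdot y^\ee+a,~ \nabla\psi(\bar x^\ee)y^\ee-(d-\bar\psi)\big) : y \in \cY(0),~ a \geq 0,~ d \in C \Big\} \subset \R^{1+l},
$$
which contains the origin. Suppose that the origin is interior to $Q$. Choose a simplex $D \subset Q$ and $r>0$ with $2r\BB \subset D$. Representing the vertices of $D$ and interpolating, we obtain an affine map $q\mapsto(y_q,a_q,d_q)$ that represents each $q \in D$. Put $q^*=(-r,0)$ and
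$$
F(x,q) := \Big( \frac{\ell(x^\ee)-\ell(\bar x^\ee)}{s}+a_q,~ \frac{\psi(x^\ee)-\bar\psi}{s}-(d_q-\bar\psi) \Big).
$$
If $\eta$ and $s$ are small, then $|F(x,q)-q| \leq r$ whenever $q \in D$ and $\|x-\bar x-sy_q\|_\infty \leq s\eta$. Apply Lemma \ref{lem:fixed}, taking for $\Psi(x,q)$ the projection of $q^*+q-F(x,q)$ onto $D$. At the resulting point, $q^*+q-F(x,q)$ already lies in $2r\BB \subset D$. Hence $F(x,q)=q^*$, and so
$$
\psi(x^\ee)=(1-s)\bar\psi+sd_q \in C, \qquad \ell(x^\ee) \leq \ell(\bar x^\ee)-sr.
$$
For large $k$ this contradicts the minimality of $\bar z$.

Consequently, there is $(\lambda,\nu)\neq0$ whose inner product with every point of $Q$ is nonnegative. Thus $\lambda \geq 0$ and $\nu \in N_C(\bar\psi)$, and the vector
$$
\pi=(\pi_0,\pi_1) := \lambda\nabla\ell(\bar x^\ee)+\nabla\psi(\bar x^\ee)^\top\nu
$$
satisfies $\pi\cdot y^\ee \geq 0$ for all $y \in \cY(0)$.

\emph{Step 2: duality.} For $b \in L^\infty$, define
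$$
\Phi(b) := \inf\{\pi\cdot y^\ee : y \in \cY(b)\}, \qquad \|b\|_* := \int_0^1(1+|B|)\,|b|\dif t.
$$
Then $\Phi(0)=0$. Let $y \in \cY(b)$ correspond to $w$ and $\Delta$, and let $b' \in L^\infty$. Denote by $W(\xi,t)$ the projection of $w(t)$ onto the closed convex set $\bar\cL_t[\xi]$. It is measurable in $t$. By Lemma \ref{lem:sections}(a), it is continuous in $\xi$ and satisfies
$$
|W(\xi,t)-w(t)| \leq \kappa|\xi-y(t)-b(t)|,
$$
with $\kappa$ independent of $t$. By Carath\'eodory's existence theorem, the problem
$$
\dot{\tilde y}=A\tilde y+B\,W(\tilde y+b',t)+\Delta, \qquad \tilde y(0)=y(0),
$$
has a solution on $[0,1]$. This solution belongs to $\cY(b')$, and Gronwall's lemma gives $\|\tilde y-y\|_\infty \leq M\|b-b'\|_*$, where $M$ depends only on $A$, $B$ and $\kappa$. Taking first $b=0$ and then $b'=0$, we conclude that $|\Phi(b)| \leq 2M|\pi|\,\|b\|_*$ for every $b$.

The function $\Phi$ is sublinear, because the graph of $\cY$ is a convex cone. By the Hahn--Banach theorem it has a linear minorant, and this minorant is bounded for the weighted $L^1$ norm $\|\cdot\|_*$. Hence there is $\alpha \in L^1([0,1];\R^n)$ such that $\Phi(b) \geq \int_0^1\alpha\cdot b\dif t$ for all $b \in L^\infty$.

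\emph{Step 3: the costate.} Let $p$ solve $\dot p=\alpha-A^\top p$ with $p(1)=-\pi_1$. Take any $y_0 \in \R^n$, any $\Delta \in \mathcal W$ and any bounded measurable selection $(\xi,w)$ of $t\mapsto\bar\cL_t$. The solution of $\dot y=Ay+Bw+\Delta$ with $y(0)=y_0$ belongs to $\cY(\xi-y)$. Therefore $\pi\cdot y^\ee \geq \int_0^1\alpha\cdot(\xi-y)\dif t$. Since $\frac{\mathrm d}{\mathrm dt}(p\cdot y)=\alpha\cdot y+p\cdot(Bw+\Delta)$, this inequality reads
$$
(\pi_0-p(0))\cdot y_0 \geq \int_0^1\big(\alpha\cdot\xi+B^\top p\cdot w+p\cdot\Delta\big)\dif t.
$$
Varying $y_0$ gives $p(0)=\pi_0$, so \eqref{MP1} holds. Varying $(\xi,w)$ gives
$$
(\dot p+A^\top p,~B^\top p)(t) \in \bar\cL_t^\circ=\cM_t(\bar z(t)) \quad \text{a.e.},
$$
and a measurable choice of $\mu$ yields \eqref{MP2}. Finally, $\int_0^1p\cdot\Delta_v\dif t \leq 0$ for every $v \in \mathcal V$. If \eqref{MP3} failed, measurable selection would give $v \in \mathcal V$ with $p\cdot\Delta_v>0$ on a set of positive measure and $v=\bar u$ elsewhere. Hence \eqref{MP3} holds.
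\end{proof}

\begin{remark}
Suppose that, for almost every $t$, the system $G(\cdot,t)$ has the cone-continuity property at $\bar z(t)$. This is the finite-dimensional form of AKKT-regularity. Then the limiting normal cone to $S_t$ at $\bar z(t)$ is contained in $\cM_t(\bar z(t))$ \cite{AMRS}. By polarity \cite[Theorem 6.28]{RW}, $\bar\cL_t$ is contained in Clarke's tangent cone, so SGCQ and (H4) both hold. Thus, under (H3)$_R$, pointwise AKKT-regularity gives the maximum principle, with no uniformity in $t$. The same is true of every stronger qualification, such as the constant rank or the Mangasarian--Fromovitz condition in the joint variable $z$.
\end{remark}

The next example shows that SGCQ reaches beyond all these conditions.

\begin{example}\label{ex:compl}
Consider the complementarity constraints
$$
-a(z) \leq 0, \qquad -b(z) \leq 0, \qquad a(z)b(z)=0,
$$
where $a$ and $b$ are $C^1$ and $\nabla_ua$, $\nabla_ub$ are linearly independent on $S$. A local change of variables that leaves $x$ fixed turns $a$ and $b$ into two control coordinates. Hence $S$ is pseudo-Lipschitz and derivable at each point.

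If $a(z)+b(z)>0$, then $\cT(z)=\cL(z)$. Suppose that $a(z)=b(z)=0$. Under the surjective affine map $w\mapsto\nabla(a,b)(z)(\xi,w)$, the set $\cL(z)[\xi]$ is the preimage of $\R_+^2$, and $\cT(z)[\xi]$ is the preimage of the boundary of $\R_+^2$. So SGCQ holds and Abadie's condition fails. At these points Clarke's normal cone is the span of $\nabla a$ and $\nabla b$, and it does not give the signs in \eqref{MP2}. Such constraints were studied by methods specific to them in \cite{GY}.
\end{example}

The following theorem shows that SGCQ is the weakest constraint qualification along a given pair.

\begin{theorem}\label{thm:weakest}
Let $G$ and an admissible pair $\bar z$ be given. Assume that (H3)$_R$ holds for some $R>0$. Then the following statements are valid:
\begin{itemize}
\item[(a)] If (H4) and SGCQ hold along $\bar z$, then $\bar z$ is an extremal for every choice of $(\ell,\phi,f,\psi,C)$ that makes it a weak local minimizer.
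\item[(b)] If $\bar z$ is an extremal for every choice of $(\ell,\phi,f,\psi,C)$ that makes it a global minimizer, then SGCQ holds along $\bar z$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Theorem \ref{thm:suff}, with $R$ decreased if necessary.

Let us prove (b). Both sides of the equality in Definition \ref{def:sgcq} are positively homogeneous in $\xi$. By Lemma \ref{lem:sections}(a), they are also Lipschitz in $\xi$ for the Hausdorff distance. By separability, it is enough to fix a unit vector $\xi$ and prove the equality for almost every $t$.

Suppose that it fails. Then there are a set $E$ of positive measure and a bounded measurable function $w$ such that $w(t) \in \bar\cL_t[\xi]\setminus\cco(\bar\cT_t[\xi])$ on $E$. Let $w'(t)$ be the projection of $w(t)$ onto $\cco(\bar\cT_t[\xi])$, and put $\beta=w-w'$. Let $\zeta(t)$ be the unit vector in the direction of $\big(-(\beta(t)\cdot w'(t))\xi,~\beta(t)\big)$. For $t \in E$,
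\begin{equation}\label{eq:sep}
\zeta(t)\cdot(\xi,w(t))>0, \qquad \zeta(t)\cdot(\tau\xi,v) \leq 0 \quad \forall\, \tau \geq 0 ~ \forall\, v \in \bar\cT_t[\tau\xi].
\end{equation}
The second inequality holds for $\tau=1$ by the properties of the projection, for $\tau>0$ by homogeneity, and for $\tau=0$ by Lemma \ref{lem:sections}(a).

It follows that $\zeta(t)$ is a regular normal at $\bar z(t)$ to $S_t':=\{(x,u) \in S_t : x \in \bar x(t)+\R_+\xi\}$. In other words,
$$
a_t(r) := \sup\big( \{0\}\cup\{ \zeta(t)\cdot d/|d| : \bar z(t)+d \in S_t',~ 0<|d|<2r \} \big)
$$
tends to zero as $r\downarrow0$. This quantity is nondecreasing in $r$, and a Castaing representation shows that it is measurable in $t$. By Egorov's theorem, we may shrink $E$, keeping its measure positive, so that the convergence is uniform on $E$. Apply Lemma \ref{lem:omega} to $a=\sup_{t\in E}a_t$, and consider the problem
$$
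\begin{array}{ll}
\text{minimize} & \displaystyle\int_E\big[\omega(z(t)-\bar z(t))-\zeta(t)\cdot(z(t)-\bar z(t))\big]\dif t \\[2mm]
\text{subject to} & \dot x(t)=\dot{\bar x}(t), ~ z(t) \in S_t ~ \text{a.e.}, \quad x(0) \in \bar x(0)+\R_+\xi.
\end{array}
$$
It satisfies (H1). Every feasible process has $z(t) \in S_t'$ a.e., so its cost is nonnegative. Thus $\bar z$ is a global minimizer, and hence an extremal. Conditions \eqref{MP1}--\eqref{MP2} give
$$
p(1)=0, \qquad p(0)\cdot\xi \leq 0, \qquad (\dot p(t),0)+\lambda\mathbf 1_E(t)\zeta(t) \in \bar\cL_t^\circ ~ \text{a.e.}
$$
Test the last inclusion with $(\xi,w(t))$ on $E$, and with any vector $(\xi,v) \in \bar\cL_t$ outside $E$. Integration gives
$$
0 \leq -p(0)\cdot\xi \leq -\lambda\int_E\zeta(t)\cdot(\xi,w(t))\dif t.
$$
By \eqref{eq:sep}, $\lambda=0$. So $(\dot p(t),0) \in \bar\cL_t^\circ$ a.e. Since every section of $\bar\cL_t$ is nonempty, $\dot p=0$. Hence $p\equiv0$, a contradiction.
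\end{proof}

For general $C^1$ constraints, hypothesis (H4) cannot be omitted from part (a).

\begin{example}\label{ex:H4}
Let $\varphi_1:\R\to[0,1]$ be smooth with bounded derivative, and let $\varphi_2=1-\varphi_1$. Choose $\varphi_1$ so that each $\varphi_i$ vanishes on arbitrarily long subintervals of $(-\infty,0)$. The functions $V_i(x)=|x|\varphi_i(\log|x|)$, with $V_i(0)=0$, are Lipschitz. Let $G_i$ be the $C^1$ system
$$
-u \leq 0, \qquad x^2(V_i(x)-u) \leq 0,
$$
with $n=m=1$. Its feasible set is $\{u \geq V_i(x)\}$, and $\cT(0)=\cL(0)=\R\times\R_+$. Each $G_i$ satisfies all the hypotheses of Theorem \ref{thm:weakest}(a) along the zero pair. For (H4), take $\log s_k$ to be the midpoints of longer and longer intervals on which $\varphi_i=0$.

Now impose $G_1$ for $t<1/2$ and $G_2$ for $t \geq 1/2$, and minimize $\int_0^1(2u(t)-x(t))\dif t$ subject to $\dot x=0$. The cost is at least $|x|-x$, so the zero process is optimal. It is not an extremal, because $\dot p=-\lambda$ and $p(0)=p(1)=0$. Thus, without a hypothesis such as (H4), no condition that examines each instant separately can be both necessary and sufficient.
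\end{example}

\section{Necessary and sufficient criteria for autonomous constraints}\label{sec:criteria}

In this section $G$ is autonomous and of class $C^1$. We no longer assume (H3)$_R$, and we show that the maximum principle forces it.

A \emph{problem over} $G$ is a problem (OCP) whose state and control may have additional components on which $G$ does not depend. This is the usual situation in which a constraint involves only some of the variables. Adding such components does not affect SGCQ, derivability, the pseudo-Lipschitz property or the error bounds considered below.

\begin{definition}
We say that $G$ \emph{admits the maximum principle} if every weak local minimizer of every problem over $G$ is an extremal. If $\mu$ can always be chosen in $L^1$, we say that $G$ admits it \emph{with integrable multipliers}.
\end{definition}

If the bounded slope condition fails at a point, we would like to build an optimal process that visits a sequence of points where the slope blows up. The difficulty is that the state must move continuously, while $S$ is not known to contain any paths. We first treat the points that can be reached. We then use the maximum principle a second time, to show that all nearby points can be reached.

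Fix $z_0=(x_0,u_0) \in S$ and put
$$
V(x) := \dist(u_0,S[x])^2, \qquad X_0 := \{x : V(x) \leq 1\},
$$
where $V(x)=\infty$ if $S[x]$ is empty. The function $V$ is lower semicontinuous, so $X_0$ is closed. Call $(x,u) \in S$ \emph{accessible} if $|u-u_0| \leq 1$ and the segment $[x_0,x]$ lies in $X_0$.

For $k \geq 1$, let $J_k=(2^{-k},2^{1-k}]$, let $I_k$ be its middle third, and let $\tau_k=2^{-k}/3$ be the length of $I_k$. Given accessible points $z_k=(x_k,u_k)$ with $|x_k-x_0| \leq \tau_k$, there is an admissible pair $\bar z$ such that
\begin{equation}\label{eq:tour}
\bar x(0)=x_0, \qquad |\dot{\bar x}| \leq 1, \qquad \bar z(t)=z_k ~ \forall\, t \in I_k ~ \forall\, k.
\end{equation}
Indeed, let $\bar x$ move affinely from $x_0$ to $x_k$ on the first third of $J_k$, and back on the last third. On these two thirds, let $\bar u$ be a measurable selection of $S[\bar x(t)]\cap(u_0+\BB)$.

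\begin{lemma}\label{lem:slope}
Assume that $G$ admits the maximum principle. Then there are $r,\kappa>0$ such that $|\alpha| \leq \kappa|\beta|$ for every $(\alpha,\beta) \in \widehat N(z)$ and every accessible point $z=(x,u)$ with $|x-x_0| \leq r$.
\end{lemma}
\begin{proof}
Suppose not. Passing to a subsequence, we find accessible points $z_k$, normals $(\alpha_k,\beta_k) \in \widehat N(z_k)$ and a unit vector $\xi$ such that
$$
|x_k-x_0| \leq \tau_k, \qquad |\alpha_k|=1, \qquad \alpha_k\cdot\xi \geq 3/4, \qquad |\beta_k| \leq \tau_k/8.
$$
There is a strictly decreasing sequence $\sigma_k\downarrow0$ such that
\begin{equation}\label{eq:steep}
0<s \leq \sigma_k, \quad (x,u) \in S, \quad |x-x_k-s\xi| \leq s/4 \quad\Longrightarrow\quad |u-u_k| \geq s/\tau_k.
\end{equation}
Indeed, if the conclusion fails at $z=(x,u)$, then $(\alpha_k,\beta_k)\cdot(z-z_k) \geq 3s/8$, while $|z-z_k| \leq (2+1/\tau_k)s$. For fixed $k$ and small $s$, this is impossible for a regular normal.

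Let $\bar z$ be as in \eqref{eq:tour}. Put $\eta(t)=\sigma_{k+1}/8$ on $J_k$, and for a vector $v$ of any dimension put
$$
\theta(v,t) := \sqrt{|v|^2+\eta(t)^2}-\eta(t) \geq \max\{|v|-\eta(t),0\}.
$$
This function is smooth and $1$-Lipschitz in $v$, and it vanishes together with its gradient at $v=0$. With an additional control $w \in \R^n$, consider the problem
$$
\begin{array}{ll}
\text{minimize} & -\xi\cdot(x(0)-x_0)+8\displaystyle\int_0^1\big[\theta(w(t),t)+\theta(u(t)-\bar u(t),t)\big]\dif t \\[2mm]
\text{subject to} & \dot x=\dot{\bar x}+w, ~ (x,u) \in S ~ \text{a.e.}, \quad x(0) \in x_0+\R\xi.
\end{array}
$$
The process $(\bar x,\bar u,0)$ has cost zero. We claim that every feasible process with $x(0)=x_0+s\xi$ and $s \leq \sigma_1$ has nonnegative cost.

This is clear if $s \leq 0$. Otherwise, choose $k$ with $\sigma_{k+1}<s \leq \sigma_k$, so that $\eta \leq s/8$ on $(0,2^{1-k}]$. If $\int_0^{2^{1-k}}|w|\dif t \geq s/4$, then $\int_0^1\theta(w,t)\dif t \geq s/8$. If not, then $|x(t)-x_k-s\xi| \leq s/4$ on $I_k$, and \eqref{eq:steep} gives $\int_{I_k}\theta(u-\bar u,t)\dif t \geq 7s/8$. In both cases the claim follows.

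Thus $(\bar x,\bar u,0)$ is a local minimizer, and hence an extremal. The $w$-component of \eqref{MP2} gives $p\equiv0$, and \eqref{MP1} gives $p(0)\cdot\xi=-\lambda$. So $\lambda=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:access}
Assume that $G$ admits the maximum principle. Then every point of $S$ close enough to $z_0$ is accessible.
\end{lemma}
\begin{proof}
Take $r$ and $\kappa$ from Lemma \ref{lem:slope}. Put $\kappa'=\kappa+1$ and $r'=\min\{r,1/(4\kappa')\}$. It suffices to prove that $x_0+r'\BB \subset X_0$. Fix a unit vector $\xi$. The set
$$
\Sigma := \{ s \in [0,r'] : [x_0,x_0+s\xi] \subset X_0,~ V(x_0+s\xi) \leq \kappa's \}
$$
is compact and contains zero. Suppose that its maximum $s_*$ is less than $r'$. Put $x_*=x_0+s_*\xi$, and let $u_*$ be a point of $S[x_*]$ nearest to $u_0$. Then $|u_*-u_0| \leq 1/2$, and $z_*=(x_*,u_*)$ is accessible. With an additional state $y \in \R$, consider the problem
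$$
\begin{array}{ll}
\text{minimize} & \displaystyle\int_0^1\big[\,|u(t)-u_0|^2-\kappa't\,y(t)\big]\dif t \\[2mm]
\text{subject to} & \dot x=y\xi, ~ \dot y=0, ~ (x,u) \in S ~ \text{a.e.}, \quad x(0)=x_*, \quad y(0) \geq 0.
\end{array}
$$

The constant process $(x,y,u)=(x_*,0,u_*)$ is not an extremal. To see this, let $p$ and $q$ be the costates of $x$ and $y$. Conditions \eqref{MP1}--\eqref{MP2} give $p(1)=0$, $q(1)=0$, $q(0) \leq 0$ and
$$
\big(\dot p,~-2\lambda(u_*-u_0)\big) \in \cM(z_*) \subset \widehat N(z_*), \qquad -\dot q=p\cdot\xi+\lambda\kappa't.
$$
By Lemma \ref{lem:slope}, $|\dot p| \leq \lambda\kappa$, so $|p(t)| \leq \lambda\kappa(1-t)$. Hence
$$
0 \geq q(0)=\int_0^1(p\cdot\xi+\lambda\kappa't)\dif t \geq \lambda/2.
$$
Thus $\lambda=0$, and then $p$ and $q$ vanish.

By assumption, the constant process is therefore not a weak local minimizer. So there is a feasible process of smaller cost with $0 \leq y<r'-s_*$ and $\|u-u_*\|_\infty<1/2$. Its state $x(t)=x_*+ty\xi$ lies in $X_0$ for almost every $t$, and hence for every $t$. Since its cost is smaller, there is $t \in (0,1]$ such that
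$$
V(x_*+ty\xi) \leq |u(t)-u_0|^2<V(x_*)+\kappa'ty.
$$
This forces $y>0$ and shows that $s_*+ty \in \Sigma$, contrary to the choice of $s_*$. Hence $r' \in \Sigma$ for every $\xi$.
\end{proof}

We can now characterize the constraints that admit the maximum principle.

\begin{theorem}\label{thm:meas}
Let $G$ be autonomous and of class $C^1$. Consider the following statements:
\begin{itemize}
\item[(a)] $G$ admits the maximum principle.
\item[(b)] At every point of $S$, the set $S$ is pseudo-Lipschitz and SGCQ holds.
\end{itemize}
Then (a) implies (b). If $S$ is derivable at each of its points, in particular if $G$ is real analytic or semialgebraic, then (a) and (b) are equivalent. In this case they also imply that the multipliers of each local minimizer of radius $R \in (0,\infty]$ can be chosen to satisfy the Weierstrass condition of radius $R$.
\end{theorem}
\begin{proof}
Assume (a), and let $z_0 \in S$. By Lemmas \ref{lem:slope} and \ref{lem:access}, the bounded slope condition holds near $z_0$, so $S$ is pseudo-Lipschitz at $z_0$. The constant pair $\bar z\equiv z_0$ therefore satisfies (H3)$_R$ for small $R$, and Theorem \ref{thm:weakest}(b) gives SGCQ at $z_0$. The remaining assertions follow from Remark \ref{rem:hyp} and Theorem \ref{thm:suff}.
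\end{proof}

For integrable multipliers no derivability assumption is needed. Define the residual
$$
\res(z) := \sum_{i=1}^{m_h}|h_i(z)|+\sum_{j=1}^{m_g}\max\{g_j(z),0\}.
$$

\begin{theorem}\label{thm:int}
Let $G$ be autonomous and of class $C^1$. The following statements are equivalent:
\begin{itemize}
\item[(a)] $G$ admits the maximum principle with integrable multipliers.
\item[(b)] For every $z_0 \in S$ there is $\kappa>0$ such that
\begin{equation}\label{eq:EB}
\dist(u,S[x]) \leq \kappa\res(x,u) \quad \text{for all } (x,u) \text{ near } z_0.
\end{equation}
\item[(c)] For every $z_0 \in S$, the inclusion $(\alpha,0) \in \cM(z_0)$ implies $\alpha=0$, and there is $\kappa>0$ such that $\dist(z,S) \leq \kappa\res(z)$ for all $z$ near $z_0$.
\end{itemize}
When they hold, every local minimizer of radius $R$ is an extremal with multipliers that satisfy \eqref{MP3} and, for some constant $K$,
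\begin{equation}\label{eq:mubound}
|\mu(t)| \leq K\,|\nabla_uH(\bar z(t),p(t),\lambda,t)| \quad \text{a.e.}
\end{equation}
\end{theorem}
\begin{proof}
(a) $\Rightarrow$ (c). Let $z_0 \in S$. By Theorem \ref{thm:meas}, $S$ is pseudo-Lipschitz at $z_0$. So all sections of $\cL(z_0)$ are nonempty, and this gives the first assertion of (c).

We claim that there is $\kappa>0$ such that, for $z \in S$ near $z_0$, every unit vector in $\widehat N(z)$ equals $\nabla G(z)^\top\mu$ for some $\mu \in \Lambda(z)$ with $|\mu| \leq \kappa$. Otherwise, by Lemma \ref{lem:access}, there are accessible points $z_k$ with $|x_k-x_0| \leq \tau_k$, and unit vectors $\zeta_k \in \widehat N(z_k)$ that have no such representation with $|\mu| \leq 1/\tau_k$. Since $\zeta_k$ is a regular normal, Lemma \ref{lem:omega} gives a function $\omega_k$ such that
$$
\phi_k(z) := \omega_k(z-z_k)-\zeta_k\cdot(z-z_k) \geq 0 \quad \forall\, z \in S.
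$$
Note that $\phi_k(z_k)=0$ and $|\nabla\phi_k| \leq 3$. Put $\phi(\cdot,t)=\phi_k$ for $t \in I_k$, and $\phi(\cdot,t)=0$ for all other $t$. Consider the problem of minimizing $\int_0^1\phi(z(t),t)\dif t$ subject to $\dot x=w$ and $z(t) \in S$, with an additional control $w$ and free endpoints. The pair $\bar z$ from \eqref{eq:tour}, with $w=\dot{\bar x}$, is a global minimizer. For any multipliers, the $w$-component of \eqref{MP2} gives $p\equiv0$, so we may normalize $\lambda=1$. Then $\zeta_k=\nabla G(z_k)^\top\mu(t)$ a.e.\ on $I_k$. Hence $\int_{I_k}|\mu|\dif t \geq 1$ for every $k$, which contradicts (a). The claim is proved.

Now let $z'\notin S$ be close to $z_0$, and let $z$ be a point of $S$ nearest to $z'$. The vector $(z'-z)/|z'-z|$ belongs to $\widehat N(z)$. Represent it by $\mu$ as in the claim. Since $\mu\cdot G(z)=0$ and $\nabla G$ is continuous, for $z'$ close enough to $z_0$ we have
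$$
\kappa\res(z') \geq \mu\cdot G(z')=|z'-z|+\mu\cdot\big[G(z')-G(z)-\nabla G(z)(z'-z)\big] \geq \tfrac12|z'-z|.
$$

(c) $\Rightarrow$ (b). The two conditions in (c) imply that $S$ is pseudo-Lipschitz at $z_0$ \cite[Proposition 2.3]{LY1}, say with constant $\kappa_0$. For $z=(x,u)$ near $z_0$, apply this property at a point of $S$ nearest to $z$. We obtain $\dist(u,S[x]) \leq (1+\kappa_0)\dist(z,S)$, and \eqref{eq:EB} follows.

(b) $\Rightarrow$ (a). Since $\res$ is locally Lipschitz, \eqref{eq:EB} shows that $S$ is pseudo-Lipschitz at each point. If $z \in S$ and $d \in \cL(z)$, then $\res(z+sd)=o(s)$, and hence $\dist(z+sd,S)=o(s)$. So $S$ is derivable and $\cT(z)=\cL(z)$. By Theorem \ref{thm:meas}, every local minimizer $\bar z$ of radius $R$ is an extremal with multipliers satisfying \eqref{MP3}.

It remains to choose $\mu$. By compactness, one constant $\kappa$ serves in \eqref{eq:EB} at $z=\bar z(t)$ for almost every $t$. Fix such a point $z=(x,u)$, a vector $(\alpha,\beta) \in \cM(z)$ and any direction $d=(\xi,w)$. The directional derivative of the residual is
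$$
\res'(z;d)=\max\{ \mu\cdot\nabla G(z)d : \mu \in \Lambda(z),~ |\mu|_\infty \leq 1 \}.
$$
Apply \eqref{eq:EB} at $z+sd$, divide by $s$, and let $s\downarrow0$ along a suitable sequence. This gives $w' \in \cT(z)[\xi]$ with $|w-w'| \leq \kappa\res'(z;d)$. Since $(\alpha,\beta)\cdot(\xi,w') \leq 0$,
$$
(\alpha,\beta)\cdot d \leq \beta\cdot(w-w') \leq \kappa|\beta|\res'(z;d).
$$
As $d$ is arbitrary, separation shows that $(\alpha,\beta)=\nabla G(z)^\top\mu$ for some $\mu \in \Lambda(z)$ with $|\mu|_\infty \leq \kappa|\beta|$. Apply this to the left-hand side of \eqref{MP2} and select $\mu(t)$ measurably. We obtain \eqref{eq:mubound}, and $\mu$ is integrable by (H1).
\end{proof}

\begin{remark}
Condition \eqref{eq:EB} is known in parametric optimization as Robinson stability \cite{GM}, with the state as the parameter. Condition (c) is the weak basic constraint qualification together with calmness. Its sufficiency, including a bound on the multipliers, is due to Li and Ye \cite{LY1,LY2}. The new part of Theorem \ref{thm:int} is that these conditions are necessary.

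All the test problems used for this implication satisfy (H1) with constant functions $c$. In view of \eqref{eq:mubound}, the same conditions therefore characterize the constraints for which every problem with such data has multipliers in $L^\infty$, the space customary in continuous-time programming \cite{MMO}.

Theorems \ref{thm:meas} and \ref{thm:int} describe different classes of constraints. The system of Example \ref{ex:compl} admits the maximum principle. If $a$ and $b$ have a common zero, then Abadie's condition fails there, and so does \eqref{eq:EB}. Hence some problem over that system has a minimizer with measurable multipliers but no integrable ones.
\end{remark}

\section{Conclusion}

We have obtained an analogue of the Gould--Tolle theorem for optimal control with mixed constraints. Under pseudo-Lipschitz and derivability hypotheses along a process, the sectional Guignard condition is necessary and sufficient for the maximum principle to hold there for all dynamics, costs and endpoint conditions. For autonomous constraints the pseudo-Lipschitz property is also necessary. This settles the question for analytic and semialgebraic constraints when the multipliers are measurable, and for all $C^1$ constraints when they are integrable.

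In particular, any condition on an autonomous $C^1$ system that guarantees integrable multipliers for all problems over it must imply the error bound \eqref{eq:EB}. This applies equally to pointwise and to sequential conditions.

Some questions remain. The test problems have the customary Carath\'eodory data, and in Lemma \ref{lem:slope} the gradients of the costs are not equicontinuous. We do not know whether the bounded slope condition remains necessary when only smoother problems are allowed. Nonsmooth data and arbitrary closed endpoint sets, which are allowed in \cite{CdP,LY1}, are also outside the present results.

\end{document}
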